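# Matching the optimal annealing schedule without finding it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near equilibrium, the best schedule for population annealing is a geodesic of the friction tensor. We study the same optimization problem on arbitrary finite landscapes, with no assumption of ergodicity. The proposal moves are fixed and the initial distribution can be sampled exactly. Our main result is a tempering algorithm that is given no schedule and no free energies, yet matches every predetermined population annealing schedule that keeps its free energy estimate accurate along the way. For a fixed number of control parameters and polynomially bounded energies, the overhead is the number of annealing steps times a polynomial in the system size and inverse accuracy, up to a logarithm. In the mean-field Potts model the algorithm is exponentially faster than every such schedule in temperature and fields. In contrast, deciding whether a good schedule exists is NP-hard, even with two control parameters and a completely known landscape. An example shows that the requirement of accuracy along the way cannot be dropped.

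## I. Introduction

Population annealing (PA) [1, 2] and annealed importance sampling (AIS) [3] carry replicas of a system from an easy Gibbs distribution to a hard one along a path of control parameters. Their cost can depend exponentially on the path, and with two or more parameters there are far too many paths to try.

Barzegar, Hamze, Amey and Machta [4] argued that near equilibrium the best path is a geodesic of the friction tensor of Sivak and Crooks [5]. They also estimated the cost of one ergodicity-breaking transition in a model with two valleys. They left open how to find good multi-parameter paths when ergodicity is broken, which is the regime where the choice matters most.

We show that the best path cannot in general be found efficiently unless P = NP, and that its performance can be attained without finding it.

1. One electrical network, which does not depend on the schedule, bounds the cost of all predetermined PA schedules from below (Theorem 2).
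2. A self-tuned tempering algorithm estimates the partition function and samples the target at a cost nearly linear in the resistance of this network (Theorem 5). It therefore competes with the best PA schedule that stays near equilibrium, with the friction tensor geodesic, and with the best parallel tempering ladder. For $k$ parameters and polynomially bounded energies, the overhead in the system size $N$ is $N^{O(k)}$.
3. In the mean-field three-state Potts model the algorithm takes polynomial time, while every near-equilibrium schedule in a bounded region of temperature and fields needs exponential work (Theorem 8).
4. With two parameters, it is NP-hard to decide whether the best near-equilibrium schedule needs polynomial or exponential work (Theorem 9).

"Near equilibrium" here means only that the running estimate of the partition function is not too small by more than a factor $A$. The overhead is linear in $A$, and this cannot be improved to a smaller power (Proposition 10).

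Population annealing and parallel tempering have been compared on a double-well model [6] and numerically on spin glasses [7]. Rigorous guarantees for multimodal targets typically start from a given path. They assume a decomposition into rapidly mixing pieces [8–10], weak Poincaré inequalities [11], or a bound on a transport action [12]. Path optimization in statistics assumes efficient local exploration [13]. We know of no earlier guarantee relative to the best of all multi-parameter paths.

The ingredients of the algorithm are old. Madras and Piccioni [14] analyzed sampling from a mixture of Gibbs distributions. Geyer and Thompson [15] used regeneration at the hot distribution and stochastic approximation of the weights. The weight update is of Wang–Landau type [16], whose asymptotic convergence is proved in [17]. The new steps are the lower bound for all schedules, a finite-time analysis of the weights that needs no mixing, and the separation and hardness results.

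Section II introduces PA and the resistance. Section III analyzes the algorithm. Section IV treats the limits of annealing paths, and Sec. V is a discussion. The Appendix contains one slow-annealing estimate.

## II. Population Annealing

Let $\Sigma$ be a finite set of states, with dimensionless energy $E(\sigma,\lambda)$ for $\lambda\in\Lambda$. Fix a starting point $\lambda_0$ and a target $\lambda_*$. Write

$$\gamma_\lambda(\sigma)=\frac{e^{-E(\sigma,\lambda)}}{\sum_{\sigma'}e^{-E(\sigma',\lambda_0)}},\qquad Z_\lambda=\sum_\sigma\gamma_\lambda(\sigma),\qquad \pi_\lambda=\gamma_\lambda/Z_\lambda .$$

We abbreviate the subscripts $\lambda_0,\lambda_t,\lambda_*$ to $0,t,*$. Thus $Z_0=1$. All algorithms use only ratios of the $\gamma$'s. Independent samples from $\pi_0$ are available.

Moves are proposed by a symmetric stochastic matrix $Q$ with $Q(\sigma,\sigma)\ge1/2$. The Markov chain $P_\lambda$ may be any $\pi_\lambda$-reversible rule for accepting or rejecting these proposals, such as the Metropolis rule. Its spectrum lies in $[0,1]$, and

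$$\pi_\lambda(\sigma)P_\lambda(\sigma,\sigma')\le Q(\sigma,\sigma')\min\{\pi_\lambda(\sigma),\pi_\lambda(\sigma')\}\qquad(\sigma\ne\sigma'). \tag{1}$$

Its Dirichlet form is $\mathcal E_\lambda(f,g)=\pi_\lambda\big(f\,(1-P_\lambda)g\big)$, and $\mathcal E_\lambda(f)=\mathcal E_\lambda(f,f)$. The chain need not be irreducible.

### A. Resampling and Free Energy

A *schedule* consists of points $\lambda_0,\dots,\lambda_n=\lambda_*$, nominal population sizes $R_t\ge1$, and numbers of moves $s_t\ge0$. It is fixed before the run but may be designed with full knowledge of the landscape. It may jump, reheat and form loops. Its *work* is

$$W=\sum_{t=0}^nR_t(s_t+1).$$

The run starts with $R_0$ samples from $\pi_0$ and $\hat Z_0=1$. In stage $t$, each replica independently makes $s_t$ moves of $P_t$. Replica $r$ then receives the weight $\omega_r=\gamma_{t+1}(\sigma_r)/\gamma_t(\sigma_r)$, and

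$$\hat Z_{t+1}=\hat Z_t\,R_t^{-1}\textstyle\sum_r\omega_r .$$

Finally, replica $r$ is replaced by a random number of copies with conditional mean $R_{t+1}\omega_r/\sum_{r'}\omega_{r'}$. Any resampling scheme with these means is allowed. If the population dies out, all later estimates are zero. With a single replica this is one run of AIS.

Put $Y_t=\hat Z_t/Z_t$. Induction on $t$ gives the standard identity [18]

$$\mathbb E\Big[Y_t\sum_r\phi(\sigma_r)\Big]=R_t\,\pi_t(\phi) \tag{2}$$

for every function $\phi$, at every instant of stage $t$.

For constant population size $R$, the figure of merit of Ref. [4] is $R$ times the variance of the free energy estimate. We use its linearized form,

$$\rho_f=\liminf_{R\to\infty}R\operatorname{var}(Y_n).$$

### B. Coverage

Because $R\to\infty$ comes first, $\rho_f$ can be dominated by events that no real run encounters. We therefore also use a measure at finite $R$. For $A\ge1$, the *coverage* of a schedule is

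$$c=\mathbb E[Y_n\mathbf 1_G],\qquad G=\{Y_n\le AY_t\text{ for all }t\}.$$

Since $\mathbb EY_n=1$, this is the fraction of $Z_*$ accounted for by runs whose estimate never lagged by more than a factor $A$. In particular, $c\ge1-2\varepsilon$ if

$$\mathbb P\big(|Y_n-1|\le\varepsilon\ \text{ and }\ Y_t\ge2/A\text{ for all }t\big)\ge1-\varepsilon. \tag{3}$$

As in particle MCMC [19], we follow the ancestral lines of the final replicas. Define a measure on trajectories by

$$\mathbb Q[\Psi]=\mathbb E\Big[Y_n\mathbf 1_G\,R_n^{-1}\sum_{r\ \rm final}\Psi(\text{ancestral line of }r)\Big].$$

**Lemma 1.** *The measure $\mathbb Q$ has mass $c$, and under it the distribution of the final state is pointwise at most $\pi_*$. If $\Psi\ge0$ depends only on the trajectory during stage $t$, then*

$$\mathbb Q[\Psi]\le AR_t\,\mathbb E_t[\Psi],$$

*where $\mathbb E_t$ refers to the chain $P_t$ started from $\pi_t$.*

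*Proof.* Both $Y_n$ and $G$ are determined before the last resampling, which produces $R_n$ replicas on average. This gives the mass. Dropping $\mathbf 1_G$ and using (2) gives the second claim.

Let $\Psi_r$ be the value of $\Psi$ on replica $r$ of stage $t$. For $t<n$, the sum over final replicas is at most their number times $\sum_r\Psi_r$. Averaging over the last resampling gives $\mathbb Q[\Psi]\le\mathbb E[Y_n\mathbf 1_G\sum_r\Psi_r]$. For $t=n$ this bound is immediate. Now use $Y_n\mathbf 1_G\le AY_t$ and (2). ∎

### C. Resistance

A *net* is a list of $K$ nonnegative, nonzero functions $\gamma_a$ on $\Sigma$, including $\gamma_0$ and $\gamma_*$. With $Z_a=\sum_\sigma\gamma_a(\sigma)$ and $\pi_a=\gamma_a/Z_a$, we require

$$\pi_\lambda\le3\bar w\quad\text{for all }\lambda\in\Lambda,\qquad\text{where }\bar w=\sum_a\pi_a . \tag{4}$$

Let $B\ge1$ be a known bound on all $|\log Z_a|$. There are two main examples.

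* Suppose $\Lambda$ is a fixed box in $\mathbb R^k$, and $|E|$ and $|\nabla_\lambda E|$ are at most $N^{O(1)}$. A grid fine enough that rounding $\lambda$ changes $E$ by at most $1/2$ is a net, with $K=N^{O(k)}$ and $B=N^{O(1)}$.
* Suppose $E=E_0(\sigma)+\Phi(X(\sigma))$, where the control is an arbitrary penalty function $\Phi$ of an observable $X$. The functions $e^{-E_0}\mathbf 1\{X=x\}$, together with $\gamma_0$ and $\gamma_*$, form a net.

Define

$$\bar{\mathcal E}(f)=\tfrac12\sum_{\sigma,\sigma'}Q(\sigma,\sigma')\min\{\bar w(\sigma),\bar w(\sigma')\}\,\big(f(\sigma)-f(\sigma')\big)^2,\qquad \mathcal D(f)=\pi_0(f^2)+\bar{\mathcal E}(f).$$

Thus $\mathcal D(f)$ is the power dissipated by voltages $f$ in a network in which each state is also tied to ground with conductance $\pi_0(\sigma)$. By (1) and (4),

$$\mathcal E_\lambda(f)\le3\bar{\mathcal E}(f)\quad\text{for all }\lambda. \tag{5}$$

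The *resistance at coverage $c$*, written $\Omega_c$, is the least $\Omega\ge1$ such that

$$\pi_*(f)\le1-c+\sqrt{\Omega\,\mathcal D(f)}\qquad\text{for all }f:\Sigma\to[0,1]. \tag{6}$$

It is infinite if there is no such $\Omega$. At $c=1$ it is the effective resistance to ground for a unit current injected according to $\pi_*$. For $c<1$, a fraction $1-c$ of the target may be inaccessible.

**Theorem 2 (speed limit for all schedules).**

*(a) If a schedule has work $W$ and coverage $c$ with factor $A$, then $\Omega_c\le6A(n+1)W$.*

*(b) For constant population size and multinomial or nearest-integer resampling, $\Omega_1\le3(1+\rho_f)S$, where $S=\sum_t(s_t+1)$ is the work per replica.*

*Proof.* (a) Let $\Delta_t$ be the change of $f$ along the ancestral line during stage $t$. Resampling does not move the line, so $f(\text{final})=f(\text{initial})+\sum_t\Delta_t$. Since $1-x^s\le s(1-x)$ on $[0,1]$, Eq. (5) gives

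$$\mathbb E_t[\Delta_t^2]=2\pi_t\big(f\,(1-P_t^{s_t})f\big)\le6s_t\bar{\mathcal E}(f).$$

The mass of $\mathbb Q$ is at most one. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$\mathbb Q[f(\text{final})]\le\sqrt{AR_0\,\pi_0(f^2)}+\sum_t\sqrt{6AR_ts_t\,\bar{\mathcal E}(f)}\le\sqrt{6A(n+1)W\,\mathcal D(f)} .$$

Lemma 1 also gives $\pi_*(1-f)\ge c-\mathbb Q[f(\text{final})]$. This proves (6).

(b) At any instant of a stage $t<n$, the conditional expectation of $Y_n$ equals $Y_tR^{-1}\sum_rh(\sigma_r)$, where $h$ is defined backward in time. At the end of stage $n-1$, $h=\pi_*/\pi_{n-1}$. Going back through a move replaces $h$ by $P_th$. Going back from stage $t+1$ to stage $t$ replaces $h$ by $h\pi_{t+1}/\pi_t$. Let $h_0$ be the initial function, so that $\pi_0(h_0)=1$.

Consider one move of all replicas, and let $h$ be the function just after it. The move adds a martingale increment with conditional variance $Y_t^2R^{-2}\sum_rv(\sigma_r)$, where $v=P_th^2-(P_th)^2$. By the law of large numbers, $Y_t\to1$ and $R^{-1}\sum_rv(\sigma_r)\to\pi_t(v)$ in probability. Moreover, $\pi_t(v)=\pi_t(h\,(1-P_t^2)h)\ge\mathcal E_t(h)$. Discarding the variance due to resampling and applying Fatou's lemma, we get

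$$1+\rho_f\ge\pi_0(h_0^2)+\sum_{\rm moves}\mathcal E_t(h).$$

The quantity $\pi_t(hf)$ is unchanged between stages and changes by $\mathcal E_t(h,f)$ across a move. Hence

$$\pi_*(f)=\pi_0(h_0f)+\sum_{\rm moves}\mathcal E_t(h,f)\le\sqrt{1+\rho_f}\,\sqrt{\pi_0(f^2)+3S\bar{\mathcal E}(f)} .\qquad∎$$

If the control family is closed under mixing, as the family of all penalty functions is, then there is a converse. For such families the resistance determines the optimal annealing cost up to a polynomial.

**Proposition 3.** *Let $0<\varepsilon<1$, $s=\lceil6K\Omega_c/\varepsilon^2\rceil$ and $\pi'\propto\pi_0+\bar w/s$. The single-replica schedule $\pi_0\to\pi'\to\pi_*$, with $s$ Metropolis moves at $\pi'$, has coverage at least $c-\varepsilon$ with $A=4s$.*

*Proof.* Let $P$ be the Metropolis chain for $\pi'$, let $F=\{\bar w>s\pi_0\}$, and put $f=P^s\mathbf 1_F$. Since $s\ge K$, we have $\pi'\ge(\pi_0+\bar w/s)/2$ and $\pi'(F)\le2K/s$. Thus $\pi_0(f^2)\le4K/s$. Since $(1-x)x^{2s}\le1/(2s)$ on $[0,1]$, we also have $\bar{\mathcal E}(f)\le2s\,\pi'(f\,(1-P)f)\le2K/s$. By (6), $\pi_*(f)\le1-c+\varepsilon$.

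If the replica starts at $\sigma$ and ends at $\sigma'$, then $Y_1=\pi'(\sigma)/\pi_0(\sigma)$ and $Y_2=Y_1\pi_*(\sigma')/\pi'(\sigma')\le2sY_1$. For $\sigma\notin F$ we have $Y_1\le2$, so $G$ holds. By reversibility, $\mathbb E[Y_2\mathbf 1\{\sigma\notin F\}]=1-\pi_*(f)$. ∎

### D. Friction Tensor and Parallel Tempering

The same resistance bounds two other familiar costs. For an irreducible chain and differentiable $E$, put $X_i=-\partial E/\partial\lambda_i$. The discrete-time friction tensor is $\zeta_{ij}=\sum_{s\in\mathbb Z}\operatorname{cov}_\lambda(X_i(0),X_j(s))$.

**Proposition 4.** *(a) If a path from $\lambda_0$ to $\lambda_*$ has friction length $\mathcal L=\int(\dot\lambda^{\mathsf T}\zeta\dot\lambda)^{1/2}dt$, then $\Omega_1\le(1+\sqrt3\,\mathcal L)^2$.*

*(b) Consider parallel tempering on a ladder of $\ell$ points from $\lambda_0$ to $\lambda_*$, in which neighbors have overlap $\sum_\sigma\min\{\pi,\pi'\}\ge\theta$. A step either attempts an exchange or moves one uniformly chosen replica. If the spectral gap is $1/\tau$, then $\Omega_1\le(1+\sqrt{12\ell\tau/\theta})^2$.*

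*Proof.* In both cases $\pi_0(f)\le\sqrt{\mathcal D(f)}$, so it remains to bound $\pi_*(f)-\pi_0(f)$.

(a) Let $g=\dot\lambda\cdot(X-\pi_\lambda X)$. Then $\frac{d}{dt}\pi_\lambda(f)=\pi_\lambda(gf)$. Its square is at most $\pi_\lambda(g\,(1-P_\lambda)^{-1}g)\,\mathcal E_\lambda(f)$. The first factor is at most $\pi_\lambda(g\,(1+P_\lambda)(1-P_\lambda)^{-1}g)=\dot\lambda^{\mathsf T}\zeta\dot\lambda$. Use (5) and integrate.

(b) In the spirit of Zheng [20], test the gap on the sum of $f$ over all replicas. Exchanges preserve this sum, so its Dirichlet form is at most $3\bar{\mathcal E}(f)$. If $v_i$ is the variance of $f$ at rung $i$, it follows that $\sum_iv_i\le3\tau\bar{\mathcal E}(f)$. The means at neighboring rungs differ by at most $(\sqrt{v_i}+\sqrt{v_{i+1}})/\sqrt\theta$, by the triangle inequality in $L^2(\min\{\pi,\pi'\})$. Sum over the ladder. ∎

## III. Self-Tuned Tempering

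### A. The Algorithm

The inputs are the net, an accuracy $0<\varepsilon<1$, and a budget $\Omega\ge1$. With a large absolute constant $C_1$, set

$$T=\lceil15K\Omega/\varepsilon^2\rceil,\qquad\Gamma=\lceil C_1T\log(2TB)\rceil,\qquad J=\lceil8\Gamma B/\varepsilon^2\rceil .$$

The algorithm keeps estimates $z_a$ of the $Z_a$. The value $z_0=1$ never changes. All others start at the underestimate $e^{-B}$. It performs $J$ *excursions*, each as follows.

1. Put $w=\sum_a\gamma_a/z_a$ and draw a state from $\pi_0$.
2. Make one Metropolis move for the weight $w$ and record the resulting state $\sigma$. Stop with probability $\kappa(\sigma)=\gamma_0(\sigma)/w(\sigma)$. Otherwise repeat this step, unless $T$ states have been recorded, in which case declare a *timeout*.
3. Let $S_a$ be the sum of $\gamma_a/w$ over the recorded states. For $a\ne0$, replace $z_a$ by $(1-1/\Gamma)z_a+S_a/\Gamma$.

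The estimate $\bar Z$ is the average of $S_*$ over the excursions. The sample $\bar\sigma$ is chosen among all recorded states with probability proportional to the value that $\gamma_*/w$ had when the state was recorded. Each move requires the evaluation of $K$ weights.

**Theorem 5.** *On every landscape, $\mathbb E\bar Z\le Z_*$, and the expected number of moves is*

$$O\big(K^2B\,\varepsilon^{-4}\,\Omega\log(2TB)\big).$$

*For every $c$ with $\Omega_c\le\Omega$,*

$$\mathbb E\,|\bar Z/Z_*-1|\le2(1-c)+6\varepsilon,\qquad\|\operatorname{Law}(\bar\sigma)-\pi_*\|_{\rm TV}\le1-c+3\varepsilon .$$

Combining this with Theorem 2 gives the comparison announced in the Introduction.

**Corollary 6.** *Let $\Lambda$ be a fixed box in $\mathbb R^k$, with $|E|,|\nabla_\lambda E|\le N^{O(1)}$. Suppose some schedule of work $W$ satisfies (3). For any budget $\Omega\ge6A(n+1)W$, self-tuned tempering has mean relative error at most $10\varepsilon$ and sampling error at most $5\varepsilon$. Its expected cost is $N^{O(k)}\varepsilon^{-4}\Omega\log(2\Omega/\varepsilon)$. The same conclusion holds if $\Omega$ is at least any of the bounds in Theorem 2(b) and Proposition 4.*

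If the required budget is unknown, one runs budgets $1,2,4,\dots$ in turn, at a constant-factor cost. As with annealing, there is no certificate that the budget has become large enough.

### B. One Excursion

Fix the $z_a$ and let $P$ be the Metropolis chain for $w$. Let $u(\sigma)$ be the probability that step 2, started at $\sigma$, stops without a timeout. Let $f=1-u$, and let $p=\pi_0(f)$ be the probability that the excursion times out. We claim that

$$\mathbb E\sum_{\rm recorded}\phi(\sigma)=\sum_\sigma w(\sigma)u(\sigma)\phi(\sigma) \tag{7}$$

for every $\phi$, and that

$$\mathcal D(f)\le3p\quad\text{whenever all }z_a\le2Z_a . \tag{8}$$

To see this, ignore the time limit, and let $g_i(\sigma)$ be the probability of stopping exactly at move $i$ when started at $\sigma$. Then $g_1=P\kappa$ and $g_{i+1}=P((1-\kappa)g_i)$. The initial law is $\pi_0=w\kappa$, and $P$ is reversible for $w$. By induction, the probability that an $i$th state is recorded and equals $\sigma$ is $w(\sigma)g_i(\sigma)$. Summing over $i\le T$ gives (7). Taking $i=T+1$ gives $\sum_\sigma wg_{T+1}=p$.

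Next, $f-g_{T+1}=P((1-\kappa)f)$. In the inner product weighted by $w$, this yields

$$\langle f,(1-P)f\rangle_w=\langle f,g_{T+1}\rangle_w-\langle f,P(\kappa f)\rangle_w\le p .$$

If all $z_a\le2Z_a$, then $w\ge\bar w/2$, so $\bar{\mathcal E}(f)\le2p$. Also $\pi_0(f^2)\le p$. This proves (8).

By (7), $\mathbb ES_a=Z_a\pi_a(u)\le Z_a$. By (6) and (8),

$$\mathbb ES_*/Z_*\ge c-\sqrt{3\Omega_c\,p}\quad\text{whenever all }z_a\le2Z_a . \tag{9}$$

The weights therefore need not be accurate. It suffices that they do not overestimate and that timeouts are rare. The update rule enforces both conditions on every landscape.

### C. Proof of Theorem 5

*The estimates do not overshoot.* Fix $a\ne0$, and let $y_j$ be the value of $z_a/Z_a$ after $j$ excursions, so that $y_0\le1$. Let $\xi_i$ be the value of $S_a/Z_a$ in excursion $i$ if $y_{i-1}\le2$, and zero otherwise. Since $S_a\le Tz_a$, we have $0\le\xi_i\le2T$. The conditional mean of $\xi_i$ is at most one.

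Put $b_i=(1-1/\Gamma)^{j-i}/\Gamma$, so that $\sum_{i\le j}b_i=1-(1-1/\Gamma)^j$. If $j$ is the first index with $y_j>2$, then unrolling the update gives $\sum_{i\le j}b_i\xi_i>1+\sum_{i\le j}b_i$.

Take $\vartheta=\Gamma/(2T)$, so that $0\le\vartheta b_i\xi_i\le1$. Using $e^x\le1+(e-1)x$ on $[0,1]$ and conditioning successively gives $\mathbb E\exp(\vartheta\sum b_i\xi_i)\le\exp((e-1)\vartheta\sum b_i)$. The event above therefore has probability at most $e^{-(3-e)\vartheta}\le e^{-\Gamma/(8T)}$.

Let $\mathcal B$ be the event that some $z_a$ ever exceeds $2Z_a$. Since $K\le T$ and $\varepsilon^{-2}\le T$, a large enough absolute constant $C_1$ gives

$$\mathbb P(\mathcal B)\le KJe^{-\Gamma/(8T)}\le\varepsilon/T .$$

Let $J'$ be the first excursion after which some $z_a>2Z_a$, or $J'=J$ if there is none. The event $\{j\le J'\}$ is determined before excursion $j$.

*Excursions are short on average.* Put $V_a=S_a/z_a\in[0,T]$. The number of states recorded in an excursion is exactly $\sum_aV_a$. For $a\ne0$, an update changes $\log z_a$ by

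$$\log\big(1+(V_a-1)/\Gamma\big)\ge(V_a/2-2)/\Gamma .$$

An update at most doubles $z_a$, so $z_a\le4e^B$ after excursion $J'$. Summing over excursions, we obtain

$$\sum_{j\le J'}V_a^{(j)}\le4J+4\Gamma(B+1)\le5J .$$

For $a=0$, the conditional mean of $V_0$ is at most one. The expected total length of the first $J'$ excursions is therefore at most $5KJ$. Later excursions add at most $JT\,\mathbb P(\mathcal B)\le J$. This proves the bound on the number of moves.

A timeout has length $T$. If $p_j$ is the conditional timeout probability of excursion $j$, it follows that

$$\frac1J\,\mathbb E\sum_{j\le J'}p_j\le\frac{5K}T . \tag{10}$$

*Accuracy.* Write $\bar Y=\bar Z/Z_*$. Equation (7) gives $\mathbb E\bar Y\le1$. Let $\mathcal M$ be $1/J$ times the sum, over $j\le J'$, of $S_*^{(j)}/Z_*$ minus its conditional mean. Each term has conditional second moment at most $2T$, so $\mathbb E\mathcal M^2\le2T/J\le\varepsilon^2$. By (9),

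$$c-\bar Y\le\mathbf 1_{\mathcal B}+\frac1J\sum_{j\le J'}\sqrt{3\Omega\,p_j}+|\mathcal M| .$$

By (10) and Jensen's inequality, each term on the right has mean at most $\varepsilon$. Hence

$$\mathbb E(1-\bar Y)_+\le1-c+3\varepsilon .$$

Since $\mathbb E\bar Y\le1$, we have $\mathbb E|\bar Y-1|\le2\,\mathbb E(1-\bar Y)_+$. This is the first error bound.

Finally, let $\mu$ be the random measure that gives mass $\gamma_*/(wJZ_*)$ to each recorded state. Its total mass is $\bar Y$, and $\mathbb E\mu\le\pi_*$ by (7). For any set $F$,

$$\mathbb P(\bar\sigma\in F)=\mathbb E[\mu(F)/\bar Y]\le\pi_*(F)+\mathbb E(1-\bar Y)_+ .$$

This is the second error bound. ∎

## IV. Ergodicity Breaking and Optimal Annealing Paths

A tempering replica chooses its own route through parameter space. An annealing schedule must use one route for all valleys at once. The next lemma turns this constraint into lower bounds.

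Given a schedule and sets $L_t\subset\Sigma$, a *track* is a walk along edges of $Q$, with pauses allowed, that makes $s_t$ steps in stage $t$ and avoids $L_t$ at all $s_t+1$ instants of that stage.

**Lemma 7.** *Suppose $\pi_t(L_t)\le\eta$ for all $t$, and let $U$ be the set of endpoints of tracks. Then $c\le\pi_*(U)+AW\eta$.*

*Proof.* By Lemma 1, the ancestral lines that are not tracks have $\mathbb Q$-mass at most $\sum_tAR_t(s_t+1)\eta$. The other lines end in $U$. ∎

### A. The Mean-Field Potts Model

Let $\Sigma=\{1,2,3\}^N$, and let $m_j$ be the fraction of spins with color $j$. Put

$$E=-N\Big(\tfrac\beta2\sum_jm_j^2+\sum_jh_jm_j\Big).$$

Each change of one spin is proposed with probability $1/(4N)$. Let $\Lambda$ be any fixed box containing $\{0\le\beta\le3,\ |h_j|\le3\}$. The anneal starts at $\beta=0$, $h=0$ and ends at $\beta=3$, $h=0$.

**Theorem 8.** *There is $\delta'>0$ such that every schedule in $\Lambda$ with $AW\le e^{\delta'N}$ has coverage at most $2/3+o(1)$. On the other hand, $\Omega_c=O(N^6)$ for some $c=1-o(1)$. Hence self-tuned tempering reaches any fixed accuracy in polynomial time.*

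*Proof.* Let $\varphi_\lambda(m)=-E/N-\sum_jm_j\log m_j$. We use the following facts about zero field [21]. Every global maximizer of $\varphi$ is either uniform or has a coordinate of at least $2/3$. For $\beta>4\log2$, and so for $\beta=3$, there are exactly three maximizers, one for each dominant color.

We claim that for small $\delta>0$, no $\lambda\in\Lambda$ admits vectors $m^1,m^2,m^3$ with

$$\varphi_\lambda(m^j)\ge\max\varphi_\lambda-\delta\ \text{ for all }j,\qquad\min_jm^j_j\in[0.6,0.65]. \tag{11}$$

By compactness it suffices to exclude $\delta=0$. Exchanging coordinates $i$ and $j$ of $m^j$ changes $\varphi_\lambda$ by $(h_i-h_j)(m^j_j-m^j_i)$. Hence $h_j\ge h_i$ for all $i,j$, and the fields are equal. The zero-field facts then give $m^j_j\ge2/3$ for all $j$, a contradiction.

Let $L_t=\{\varphi_{\lambda_t}<\max\varphi_{\lambda_t}-\delta\}$. Stirling's formula gives $\pi_t(L_t)\le e^{-\delta N/2}$ for large $N$, uniformly on $\Lambda$. Decrease $\delta$ so that states outside $L_0$ have all $m_j<0.6$.

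Suppose that for each $j$ some track ends with $m_j\ge0.6$. Run the three tracks simultaneously. The quantity $\min_jm^j_j$ starts below $0.6$, ends at or above it, and changes by at most $1/N$ per step. This contradicts (11). So for some color $j$, no track ends in $\{m_j\ge0.6\}$. That set has $\pi_*$-probability $1/3-o(1)$. Lemma 7 gives the first claim with $\delta'=\delta/4$.

For the resistance, use a grid as the net. Averaging $f$ over permutations of the sites preserves $\pi_*(f)$ and does not increase $\mathcal D(f)$. We may therefore assume that $f$ depends only on $m$.

Consider an occupation vector with all ratios $m_i/m_j\le e^6$. It is the mean of a product measure with $\beta=0$ and $|h_j|\le3$, under which it has probability at least $(N+1)^{-3}$. Its class of states thus has $\bar w$-mass at least $(N+1)^{-3}/3$. If two such vectors differ by one spin change, every state of the larger class has a neighbor in the other. The total conductance between the two classes is then at least $(N+1)^{-3}/(12N)$. The two values of $f$ therefore differ by $O(N^2)\sqrt{\mathcal D(f)}$.

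The maximizers at the target satisfy $m_i/m_j=e^{3(m_i-m_j)}$. Hence all ratios are at most $e^4$ with $\pi_*$-probability $1-o(1)$. Any such vector is joined to a most likely vector of $\pi_0$ by $O(N)$ spin changes along which the ratios stay below $e^6$. At the latter vector, $f^2\le(N+1)^3\mathcal D(f)$. Thus $\pi_*(f)\le o(1)+O(N^3)\sqrt{\mathcal D(f)}$. ∎

### B. Hardness of the Optimal Path

An *explicit landscape* lists its $M$ states, the matrix $Q$, a position $X(\sigma)\in\mathbb Z^2$ for each state, a rectangle $\Lambda\subset\mathbb R^2$, and the endpoints $\lambda_0,\lambda_*$. Its energy is

$$E(\sigma,\lambda)=M\,|X(\sigma)-\lambda|^2 . \tag{12}$$

Up to a term independent of $\sigma$, the two controls enter linearly, like external fields.

**Theorem 9.** *For each $0<\eta<1/2$ there is a constant $A_0$ such that it is NP-hard to distinguish the following two cases for an explicit landscape.*

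*(a) Some single-replica Metropolis schedule of work $O(M^6)$ has coverage at least $1-\eta$ with $A=A_0$.*

*(b) Every schedule with $AW\le e^{M/3}$ has coverage at most $\eta$.*

*Proof.* Fix a prime $q\ge3/\eta$. Consider systems of $m$ equations $\sum_{i\le d}\alpha_{ji}x_i=b_j$ over $\mathbb Z_q$. Håstad [22] proved that it is NP-hard to distinguish systems in which a fraction $1-\eta/3$ of the equations can be satisfied from systems in which at most a fraction $1/q+\eta/3$ can. We encode the unknowns as winding numbers of the annealing path.

*The landscape.* The *ladder* is the subgraph of $\mathbb Z^2$ formed by:

* the bottom line from $o=(-10,0)$ to $o'=(10d+10,0)$;
* the top line from $(0,10)$ to $(10d,10)$;
* vertical rungs at abscissas $0,10,\dots,10d$.

Its *tails* are the parts with abscissa below $0$ or above $10d$. Let $e_i$ be the edge from $(10i-5,10)$ to $(10i-4,10)$, for $1\le i\le d$.

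Equation $j$ contributes a *layer* of states $(j,v,g)$, with $v$ on the ladder, $g\in\mathbb Z_q$ and position $X=v$. On the left tail only $g=0$ is present. On the right tail only $g=b_j$ is present. Two states of a layer are adjacent if their positions are adjacent on the ladder and their labels $g$ agree, except that crossing $e_i$ to the right adds $\alpha_{ji}$ to $g$. Each neighbor is proposed with probability $1/6$.

Let $\Lambda=[-10,10d+10]\times[0,10]$. Add one isolated state at every lattice point of $\Lambda$ off the ladder. Set $\lambda_0=o$ and $\lambda_*=o'$. The number of states $M$ is polynomial in the size of the system of equations. Up to an error $Me^{-M}$, the distributions $\pi_0$ and $\pi_*$ are uniform on the $m$ states over $o$ and $o'$, respectively.

*Few equations can be satisfied.* Every $\lambda\in\Lambda$ has a state within squared distance $1/2$. Hence $L_t=\{|X-\lambda_t|>1\}$ satisfies $\pi_t(L_t)\le Me^{-M/2}$.

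Consider a track that ends over $o'$ in layer $j$. It starts in the left tail of the same layer. If $x_i$ is its signed number of crossings of $e_i$, then $\sum_i\alpha_{ji}x_i=b_j$.

All such tracks have the same vector $x$. Indeed, $x_i$ is the signed number of crossings of the upward ray from $(10i-4.5,\,5)$, a point at distance $4.5$ from the ladder. The positions of any two tracks differ by at most $2$ at all times. The straight-line homotopy between them therefore avoids this point and keeps the endpoints off the ray, so it preserves the crossing number.

Thus the layers in which a track reaches $o'$ correspond to equations satisfied by one common assignment. Lemma 7 gives $c\le2\eta/3+o(1)+AWMe^{-M/2}$. This is case (b) for large $M$.

*Most equations can be satisfied.* Take an assignment $x_i\in\{0,\dots,q-1\}$ that satisfies a fraction $1-\eta/3$ of the equations. Walk from $o$ to $o'$ along the bottom line, circling the $i$th cell clockwise $x_i$ times. This walk has length $O(M)$, and it lifts to every layer whose equation is satisfied. The Appendix turns it into a schedule of work $O(M^6)$. A replica that starts in such a layer has, with probability $1-o(1)$, both $Y_n=1+o(1)$ and $Y_t\ge(1-o(1))/q$ for all $t$. This is case (a) with $A_0=2q$. ∎

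Unless P = NP, then, no functional of the path whose minimum can be computed in polynomial time approximates the optimal work within a polynomial factor on all landscapes. This includes the shortest-path length on a polynomial grid for any efficiently computable friction tensor, with or without efficiently computable local charges for transitions.

### C. The Role of Equilibrium Along the Path

A schedule can give the right final answer while lagging far behind equilibrium in between. No general method can compete with such schedules.

**Proposition 10.** *There are $2^d$ landscapes with two controls, with $K$ and $B$ polynomial in $d$, that have the following properties. In each, $\pi_*$ gives probability $1-o(1)$ to a single state. In each, AIS along some schedule of polynomial work finds this state with probability $1-o(1)$, and has coverage $1-o(1)$ with $A=2^{d+1}$.*

*Suppose an algorithm explores the landscape only by drawing from $\pi_0$ and by inspecting the energies and neighbors of states it has already found. On one of these landscapes, it finds that state in $r\le2^d$ operations with probability at most $r2^{-d}+o(1)$.*

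*Proof.* Use a single layer with labels $g\in\mathbb Z_2^d$, in which crossing $e_i$ flips bit $i$. The left tail has label $0$, and the right tail has a hidden label $b$. Use the energy (12) with the coefficient $M=d^2$. The walk with winding numbers $b$ lifts, so the Appendix gives the claims about AIS.

Now let $b$ be uniformly random. Couple the algorithm with its run on the landscape that has no right tail, which does not depend on $b$. The two runs agree unless the algorithm draws a state of the right tail from $\pi_0$, or inspects the state with label $b$ over $(10d,0)$. The first event has probability $o(1)$. The second has probability at most $r2^{-d}$. ∎

The factor $A$ in Corollary 6 therefore cannot be replaced by $A^{1-\delta}$, for any $\delta>0$, by any algorithm of this kind.

## V. Summary and Discussion

When ergodicity is broken, the outcome of an anneal can depend on how the path winds through parameter space, and different valleys can require incompatible paths. Optimizing the schedule then becomes an NP-hard problem. Letting each replica choose its own route replaces this problem by a linear one, the flow of current in a network. The resistance of that network bounds the cost of every near-equilibrium schedule from below. Self-tuned tempering attains the bound up to a factor polynomial in the size of the net, the range of free energies and the inverse accuracy, and a logarithm.

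These results have limits. The net grows exponentially with the number of control parameters, so site-dependent controls are not handled efficiently. The polynomial overhead is large, and in an ergodic region a friction tensor geodesic may well be faster in practice. Schedules that react to the current population are not covered, although a schedule learned in pilot runs and then frozen is. Finally, the comparison concerns total work and says nothing about parallel running time.

## Appendix: Slow Annealing on the Ladder

Consider a ladder landscape with $m$ layers, at most $q$ labels per layer at each position, and energy (12), where $|\Sigma|\le e^{M/10}$ and $M\to\infty$. Fix a walk of length $O(M)$ from $o$ to $o'$. Let $\lambda_t$ traverse each edge in $M^4$ equal increments, with one replica and $6M$ Metropolis moves per stage. There are $O(M^5)$ stages, and the work is $O(M^6)$.

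Suppose the replica starts over $o$ in a layer to which the walk lifts. We show that with probability $1-o(1)$ it ends over $o'$, with $Y_n=1+o(1)$ and $Y_t\ge(1-o(1))/q$ for all $t$.

For $t<n$, let $I_t$ be the edge containing $\lambda_t$ and $\lambda_{t+1}$. Let $\nu_t$ be the law on its two endpoints proportional to $e^{-M|v-\lambda_t|^2}$, and let $\chi_t$ be the normalizing sum. When $\lambda_t$ is a vertex, this sum equals $1+e^{-M}$ for every adjacent edge. In particular, set $\chi_n=\chi_0=1+e^{-M}$.

Suppose the replica begins stage $t\ge1$ on the lift of $I_{t-1}$. Any move off this edge raises the energy by at least $M$. On the edge, the two-state chain has spectral gap at least $1/6$. After $6M$ moves the replica is therefore on the lift of $I_t$, with position distributed as $\nu_t$ independently of the past, up to an error $O(Me^{-M})$ in total variation. This also holds when $I_t\ne I_{t-1}$, because both two-point laws are then within $e^{-M}$ of the point mass at the common vertex. Stage $0$ is treated in the same way, and in stage $n$ the replica settles over $o'$.

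Outside an event of probability $o(1)$, we may thus take the positions at the ends of the stages to be independent with laws $\nu_t$. The weight of stage $t$ has mean $\chi_{t+1}/\chi_t$ and equals $1+O(M^{-3})$. Hence $\hat Z_t\chi_0/\chi_t$ is a product of independent factors of mean one, with total variance $O(M^5\cdot M^{-6})$. By Doob's inequality, with probability $1-o(1)$,

$$\hat Z_t=(1+o(1))\,\chi_t/\chi_0\quad\text{for all }t.$$

States over other lattice points have weight at most $e^{-M}$, while $\chi_t\ge e^{-M/4}$. There are at most $qm$ states over each vertex, and exactly $m$ over each of $o$ and $o'$. Therefore $Z_t\le(1+o(1))\,q\chi_t/\chi_0$ and $Z_n=1+o(1)$. The claim follows.
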